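# A Decidable Logic for Asynchronous Hyperproperties of Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many information-flow policies compare executions up to stuttering. On finite-state systems, such asynchronous hyperproperties can be established by searching for a scheduler that aligns the executions. In this paper, we give an exact decision procedure for a class of infinite-state programs. These programs may run forever and have unbounded integer variables, integer inputs and polynomial assignments. Their branching is nondeterministic or driven by finite-valued inputs, and does not test the integer variables. We introduce HyperSE, a logic in which universally quantified executions, restricted by an ω-regular premise on their control flow, must satisfy a positive Boolean combination of stutter equivalences. HyperSE expresses asynchronous observational determinism and, for one stream of low-security inputs, asynchronous non-interference, bounded leakage and program equivalence. We show that its model checking problem is decidable and Ackermann-complete, with no bound on stuttering or on the offset between the compared streams. This holds although it is undecidable whether a given step can be a stuttering step. Model checking becomes undecidable if equivalences may be negated, or if they are replaced by prefix comparison.

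**Keywords:** hyperproperties, asynchronous hyperproperties, information flow, model checking, infinite-state systems, polynomial programs

## 1 Introduction

Hyperproperties [8] constrain several executions of a system at once. The standard example is non-interference (NI): executions that receive the same low-security inputs must produce the same observations. For software, a step-by-step comparison is too strict, because an observer without a clock sees only the *changes* of the output. The appropriate requirement is

$$\forall \pi_1.\,\forall \pi_2.\ \mathit{sameLow} \to o_{\pi_1} \approx o_{\pi_2},$$

where $\approx$ is equality of infinite sequences up to repetition of entries.

Beutner and Finkbeiner [5] approach such properties through the strategic logic HyperATL\*. A scheduling agent may pause each execution, and one asks whether it has a strategy that keeps the executions aligned. This is decidable for finite-state systems, but two difficulties remain. First, integer variables must be given a fixed bit-width, and the state space grows exponentially with it. Second, their formula for NI needs one alignment for both inputs and outputs, which a secure program need not admit.

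Consider the following program, where `⋆` is a secret choice.

```
b ← 0;  o ← 0
while (read_L() = more)
    x ← read_L()
    if (⋆) then b ← 1 − b
    o ← o + b·x²
    o ← o + (1 − b)·x²
while (true)
    o ← o² + 1
    if (⋆) then x ← read_L()
```

The program satisfies asynchronous NI. Each round of the first loop changes `o` at most once, and the data determine whether and where this happens. In the second loop, the number of outputs per input depends on the secret. No schedule aligns both, even with a bounded buffer.

In this paper, we show that such properties can be *decided* over the unbounded integers.

**Polynomial Programs.** We use the program model of algebraic program analysis [23]: a finite control-flow graph with polynomial assignments and no guards on the integer variables. Some restriction on guards is unavoidable, since equality tests yield counter machines. For this model, one can decide whether a polynomial equation is an invariant. This settles synchronous comparisons.

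Stuttering, however, brings equality tests back. A step is invisible exactly when the output *equals* its previous value, and every invisible step shifts the alignment of everything after it. Whether the assignment $o \leftarrow o+P(z)$ can be invisible for some input $z$ is Hilbert's tenth problem. For a single linear loop, the corresponding question is the Skolem problem. An algorithm must therefore compare the observations without finding out where the program stutters.

**A Logic of Stutter Equations.** Our logic HyperSE quantifies universally over any number of executions. Its premise is an ω-regular condition on their joint control flow, which can express fairness and the alignment of inputs. Its conclusion combines stutter equivalences by $\land$ and $\lor$. Each equivalence has its own alignment, which is independent of the premise and may depend on the data and on the entire future. Disjunction lets us state quantitative policies, such as a bound on the number of observations that the secrets can cause.

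**Model Checking.** We prove that a violated formula has a lasso-shaped counterexample of computable size, and that each lasso can be checked. The main obstacle is that the past of two observations can differ by an unbounded backlog. We overcome it by comparing *four* streams: two observables along two possible continuations. If one continuation is known to satisfy the equivalence, the backlog cancels. Whether the other continuation satisfies it is then an algebraic condition on the current state.

**Contributions.** Our results for polynomial programs are the following:

- HyperSE model checking is decidable and Ackermann-complete (Theorems 9 and 10). The same procedure decides whether a formula holds for all bit-widths (Proposition 4).
- Negated equivalences make the problem undecidable. So does the progress-insensitive variant of NI (Theorem 11).
- The search for a fair scheduler is undecidable for safety conditions over polynomial equations (Proposition 12).
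- If two observables are equivalent on all fair runs, their offset exceeds a computable bound only after the sequence being observed has become fixed (Theorem 13).

All proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Stuttering.** For a non-empty finite or infinite sequence $s$, its *reduction* $\mathrm{red}(s)$ replaces each maximal block of equal entries by one entry. It is finite if $s$ is eventually constant. We write $s \approx t$ if $\mathrm{red}(s)=\mathrm{red}(t)$, and $s[0,n]$ for the prefix up to position $n$.

If a finite sequence $s$ ends with the first entry of $t$, then $s \diamond t$ is their concatenation with this entry written once. We have $\mathrm{red}(s\diamond t)=\mathrm{red}(s)\diamond\mathrm{red}(t)$, and $s\diamond t=s\diamond t'$ implies $t=t'$.

Two finite sequences are equivalent iff repeating entries can make them identical. For fixed lengths, this is a finite disjunction of conjunctions of equalities between entries.

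**Polynomial Systems.** A *polynomial system* with variables $x=(x_1,\dots,x_d)$ and inputs $z=(z_1,\dots,z_m)$ is a tuple $\mathcal S=(Q,c_0,E,F)$. Here $Q$ is a finite set of locations, $c_0\in Q\times\mathbb Z^d$ is the initial configuration, and $F\subseteq Q$. The finite set $E$ consists of edges $(q,f,q')$ with $f\in\mathbb Z[x,z]^d$. Such an edge leads from $(q,x)$ to $(q',f(x,z))$ for any $z\in\mathbb Z^m$.

A *run* is a sequence of such steps from $c_0$. It is *fair* if it visits $F$ infinitely often. An *observable* is a tuple of polynomials in $\mathbb Z[x]$. A run satisfies $o^1\approx o^2$ if the two sequences of values along it are equivalent. A system is *deterministic* if it has no inputs and exactly one edge leaves each location.

**Closed Sets.** We also let edges act on complex configurations. A subset of $Q\times\mathbb C^d$ is *closed* if, at each location, it is the set of common zeros of finitely many polynomials. The same definition applies to sets of pairs of configurations. All closed sets that we compute are given by polynomials with rational coefficients.

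**Theorem 1** ([9, 18]).

1. *Closed sets are effectively closed under finite unions, finite intersections and polynomial preimages. Their equality is decidable in elementary time.*
2. *There is no infinite strictly descending chain of closed sets.*
3. *A closed set defined by polynomials of degree at most $\delta\ge1$ is the union of at most $|Q|\,\delta^d$ irreducible components. If an irreducible set is contained in a finite union of closed sets, it is contained in one of them.*

For a system without inputs and closed sets $T$ and $Z$, let $\mathrm{Keep}(T,Z)$ be the set of configurations $c$ such that every finite path from $c$ that lies entirely outside $Z$ ends in $T$. The next lemma is the usual backward analysis of polynomial programs [23].

**Lemma 2.** *The set $\mathrm{Keep}(T,Z)$ is closed and computable. One can compute a number $n$ such that it suffices to consider paths of length at most $n$ in its definition.*

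*Proof.* Let $\mathrm{pre}(V)$ be the set of configurations all of whose successors lie in $V$. Put $V_0=Z\cup T$ and $V_{j+1}=Z\cup(T\cap\mathrm{pre}(V_j))$. Then $V_j$ expresses the condition for paths of length at most $j$. These closed sets descend, so we eventually find $V_{n+1}=V_n$. From then on the chain is constant. ∎

## 3 HyperSE

A *polynomial program* is a polynomial system whose inputs are split into low and high inputs. Some edges are *low reads* and carry a tag from a finite set. Only these edges may use the low inputs. The *low input stream* of a run is the sequence of tags and low values at its low reads. Branching on a finite-valued low input is modelled by edges with different tags. Secret choices and thread scheduling are modelled by nondeterminism.

HyperSE formulas have the form $\forall\pi_1\dots\forall\pi_n.\ \psi\to\varphi$, where

$$\varphi ::= e\approx e' \mid \varphi\land\varphi \mid \varphi\lor\varphi .$$

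Here $e$ and $e'$ are equally long tuples of integer polynomials in the variables $x_{\pi_1},\dots,x_{\pi_n}$ of $n$ copies of the program. The premise $\psi$ is a Büchi automaton over $(E\cup\{\bot\})^n$. It may, for example, be compiled from an LTL formula. By the construction in [5], it may also be compiled from a HyperATL\* formula over the finite control-flow graph.

**Semantics.** In each step of a *joint execution*, every copy takes an edge or pauses ($\bot$). Copies that move in the same step receive the same low values and independent high values. Every copy must move infinitely often and follow a fair run. The formula holds if $\varphi$ is true on every joint execution whose sequence of edge tuples is accepted by $\psi$.

A product construction leaves the following *clause problem*. We are given a system without inputs in which a fair path starts at every location, and observables $o_i^1,o_i^2$ for $1\le i\le k$. We ask whether every fair run satisfies

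$$\bigvee_{i=1}^k\ o_i^1\approx o_i^2. \tag{1}$$

**Proposition 3.** *HyperSE model checking reduces in exponential time to finitely many instances of the clause problem, each with polynomially many variables.*

We can also evaluate a program and a formula with wrap-around arithmetic.

**Proposition 4.** *A HyperSE formula holds over $\mathbb Z$ iff it holds over $\mathbb Z/2^w\mathbb Z$ for every $w\ge1$.*

## 4 Examples of Asynchronous Hyperproperties

**Observational Determinism.** The formula

$$\mathit{OD} := \forall\pi_1.\forall\pi_2.\ \mathit{true}\to o_{\pi_1}\approx o_{\pi_2}$$

states that all fair runs produce the same observation. It requires no annotation of the steps that produce output.

**Non-Interference.** Let *sameLow* be the following LTL condition. Whenever a copy performs a low read, each other copy either performs a low read with the same tag in that step, or performs no low read from that step on.

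A tuple of fair runs has a joint execution satisfying *sameLow* iff their low input streams are prefixes of one sequence. Indeed, the condition makes the $j$-th low reads simultaneous in all copies that have a $j$-th low read. Conversely, such a schedule can always be chosen, letting copies with no further low reads move in every step.

The formula from the introduction thus expresses NI exactly. It is *progress-sensitive*: an output that stops changing is distinguished from one that continues to change.

**Bounded Leakage.** The formula

$$\forall\pi_0\dots\forall\pi_k.\ \mathit{sameLow}\to\bigvee_{i<j}o_{\pi_i}\approx o_{\pi_j}$$

states that each low input stream admits at most $k$ observations. The program then leaks at most $\log_2 k$ bits over its entire infinite execution.

**Program Equivalence.** To compare a program with its compiled version, we join them by an initial choice and let the premise assign one to each copy. A conjunction of equivalences compares several outputs, each at its own speed.

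String variables with concatenation are covered as well. Encode a word over the digits $1,\dots,\beta-1$ by its value in base $\beta$ and by $\beta^{\text{length}}$. This encoding is injective and makes concatenation polynomial [28].

## 5 HyperSE Model Checking

Fix an instance of the clause problem. We first compare deterministic runs. We then bound the cycle of a counterexample, and finally its stem.

### 5.1 Comparing Two Streams

In a deterministic system with successor function $g$, let $\sigma_o(c)$ be the sequence $o(c),o(g(c)),o(g^2(c)),\dots$

**Lemma 5.** *For a deterministic system and observables $o,o'$, the set*

$$\{(c,c')\mid\sigma_o(c)\approx\sigma_{o'}(c')\}$$

*is closed and computable. One can also compute a number $L$ with the following property. Suppose the two streams have the same first entry but are not equivalent, and let $w$ be the longest common prefix of their reductions. Then there are $m,n\le L$ with*

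$$\mathrm{red}(\sigma_o(c)[0,m])=w=\mathrm{red}(\sigma_{o'}(c')[0,n]).$$

The proof follows the scheduling view of [5]. A deterministic polynomial stream that stays constant for long enough stays constant forever. The scheduler can therefore advance both streams by a bounded positive number of steps in each round. Fairness becomes automatic, and the winning region is a greatest fixed point of closed sets.

### 5.2 Bounding the Cycle

An equivalence can fail because the two reductions disagree at some position. It can also fail because one reduction is a finite proper prefix of the other. No finite part of the run witnesses the second kind of failure, and the given run need not be periodic. Nevertheless, short cycles suffice.

**Lemma 6.** *One can compute $B\ge|Q|$ such that, if some fair run violates (1), then so does a run that eventually repeats a cycle of edges of length at most $B$ through $F$.*

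**Settled Runs.** For every cycle of length at most $B$ through $F$, we add a fresh copy to the system. The copy has no exits and is entered from the corresponding old location by an edge that changes no variable.

At each old location, we designate as the *default* the first edge of a shortest path to a fresh location. At a fresh location, the only edge is the default. Let $g$ be the resulting successor function.

For a finite run $u$, the *settled run* $\langle u\rangle$ follows $u$ and then applies $g$ forever. Up to one stuttering step, each settled run is a fair run of the original system, and each lasso from Lemma 6 is settled. It therefore suffices to check (1) on settled runs.

### 5.3 Exchanging Continuations

**Clocks.** We need to identify positions in a reduced sequence. Counting the visible steps would require an equality test, so we instead add up their squared lengths. For each observable $o$, we introduce a variable $\tau_o$ with initial value $0$. A step from $x$ to $x'$ performs the polynomial update

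$$\tau_o\leftarrow\tau_o+\lVert o(x')-o(x)\rVert^2 .$$

We then replace $o$ by $(o,\tau_o)$. On a run, the reductions of $o$ and $(o,\tau_o)$ determine each other by a rule that does not depend on $o$. The truth of each equivalence is therefore unchanged. Since $\tau_o$ increases at every visible step, we gain the following property:

> **(clock)** On every run, the reduction of each observable has pairwise distinct entries.

We write $G_i(u)$ if $\langle u\rangle$ satisfies $o_i^1\approx o_i^2$. This depends on all of $u$, and not only on its last configuration. The following lemma removes that dependence relative to one correct continuation.

**Lemma 7.** *For each $i$ and all finite edge paths $s,t$ from a location $q$, one can compute a closed set $X_i(s,t)$ with the following property. Let $u$ be a finite run that ends in a configuration $c$ at $q$. If $G_i(us)$ holds, then*

$$G_i(ut)\iff c\in X_i(s,t).$$

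To construct the set, keep only the default edges, and add two fresh chains of locations that execute $s$ and $t$ before joining them. This is a deterministic system, whose successor function we again call $g$. Let $c_s$ and $c_t$ be the valuation of $c$ placed at the start of the two chains. Abbreviate $\sigma_{o_i^j}$ by $\sigma^j$, and let $L$ be a bound from Lemma 5 for the pairs $(o_i^1,o_i^1)$ and $(o_i^2,o_i^2)$.

We put $c$ into $X_i(s,t)$ iff one of the following holds:

- **(a)** $\sigma^j(c_s)\approx\sigma^j(c_t)$ for both $j=1,2$.
- **(b)** There are $m_1,m_2,n_1,n_2\le L$ with $\sigma^j(c_s)[0,m_j]\approx\sigma^j(c_t)[0,n_j]$ for both $j=1,2$, and $\sigma^1(g^{n_1}(c_t))\approx\sigma^2(g^{n_2}(c_t))$.

In case (a), neither observable notices that $s$ was replaced by $t$. In case (b), both follow their old observation for a while and then continue in the same way. The clocks ensure that they switch at the same position.

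### 5.4 Bounding the Stem

For $I\subseteq\{1,\dots,k\}$, call a finite run $u$ *$(I,\ell)$-correct* if every extension $ut$ with $|t|\le\ell$ satisfies $G_i$ for some $i\in I$.

**Lemma 8.** *For every $I$, one can compute $\ell_I$ such that every $(I,\ell_I)$-correct finite run is $(I,\ell)$-correct for all $\ell$.*

The proof is by induction on $I$. A disjunct that holds on no short extension can be dropped. If every disjunct holds on some short extension, these extensions serve as the reference paths $s$ in Lemma 7. Correctness up to depth $\ell$ then becomes a closed condition, and these conditions stabilize.

To state the complexity, let $F_0(x)=x+1$, and let $F_{a+1}(x)$ be the $(x+1)$-fold iterate of $F_a$ at $x$. The class ACKERMANN consists of the problems decidable in time $F_{f(n)}(f(n))$ for some primitive recursive $f$. Hardness refers to primitive recursive reductions [25].

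**Theorem 9.** *Model checking HyperSE on polynomial programs is decidable and in ACKERMANN.*

*Proof of decidability.* Apply Proposition 3. For each clause, construct the system of Sections 5.2 and 5.3 and compute $\ell=\ell_{\{1,\dots,k\}}$. By Lemmas 6 and 8, the clause holds on all fair runs iff it holds on $\langle u\rangle$ for the finitely many $u$ with $|u|\le\ell$. Each $\langle u\rangle$ is the run of a deterministic system, so Lemma 5 decides each equivalence on it. ∎

The running time is analysed in Appendix B.

## 6 Lower Bounds for HyperSE Model Checking

The upper bound is optimal. Hardness follows from the encoding of reset counters by Benedikt, Duff, Sharad and Worrell [4].

**Theorem 10.** *Model checking on polynomial programs is ACKERMANN-hard, already for the fixed formula OD.*

Checking a single polynomial invariant is already Ackermann-complete [4], so asynchrony does not raise the complexity class. Two small changes to the logic do make it undecidable. Write $s\sim t$ if one of $\mathrm{red}(s)$ and $\mathrm{red}(t)$ is a prefix of the other.

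**Theorem 11.** *The following problems are undecidable for polynomial programs:*

1. *model checking $\forall\pi.\ \mathit{true}\to o_\pi\not\approx0$;*
2. *progress-insensitive non-interference, that is, $\forall\pi_1.\forall\pi_2.\ \mathit{sameLow}\to o_{\pi_1}\sim o_{\pi_2}$.*

Every violation of progress-insensitive NI has a finite witness, so one might expect it to be the easier variant. But under $\sim$, a wrong output matters only if the other execution reaches the same position. The offset then acts as a counter with a zero test. Under $\approx$, every output must be matched, which is why the backlog cancels in Lemma 7.

## 7 HyperSE vs. Scheduling Strategies

One could instead try to lift HyperATL\* to polynomial programs by using polynomial equations as atomic propositions. As in [5], write $[\langle\!\langle\mathit{sched}\rangle\!\rangle\pi_0\dots\langle\!\langle\mathit{sched}\rangle\!\rangle\pi_n]$ for the existence of a joint strategy for pausing the copies. Let $\mathit{fair}_\pi$ state that copy $\pi$ moves infinitely often, and let $\mathcal W$ be weak until.

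**Proposition 12.** *On the fixed program `x ← 0; while (true) x ← x + 1`, it is undecidable, given an integer polynomial $P$, whether*

$$[\langle\!\langle\mathit{sched}\rangle\!\rangle\pi_0\dots\langle\!\langle\mathit{sched}\rangle\!\rangle\pi_n]\ \bigwedge_i\mathit{fair}_{\pi_i}\land\big(x_{\pi_0}=0\ \ \mathcal W\ \ P(x_{\pi_1},\dots,x_{\pi_n})=0\big).$$

*Proof.* Copy $\pi_0$ must eventually increment $x$, so the other copies must reach a zero of $P$. If $P$ has a zero in $\mathbb N^n$, the scheduler can reach it while pausing $\pi_0$, and then let all copies run. The existence of such a zero is undecidable [21]. ∎

Another route to decidability is to impose a constant bound on the offset between executions [7, 15]. Beutner and Finkbeiner regard this as a serious limitation for software [5]. We can say when such a bound fails for a valid equivalence. The *offset* of a finite run is the absolute difference between the lengths of the reductions of $o^1$ and $o^2$.

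**Theorem 13.** *Given a polynomial system whose fair runs all satisfy $o^1\approx o^2$, one can compute $K$ with the following property. If a finite run has offset greater than $K$, then the reductions of $o^1$ on all its fair extensions are prefixes of a single sequence.*

A bounded offset thus suffices as long as future choices can still select between different output values. The second loop of the introductory example shows that the offset can be unbounded afterwards.

## 8 Related Work

**Asynchronous Hyperproperties.** The logics of [2, 7, 15] have undecidable model checking problems on finite-state systems, and their authors identify decidable fragments. Regaud and Zimmermann [24] study the complexity of asynchronous HyperLTL. HyperATL\* [5] is decidable on finite game structures, and decidable fragments are known for recursive programs with finite data [16]. For integer programs, existing tools search for an alignment together with an invariant [6, 12, 29]. They support guards, which we do not, but they are not decision procedures. We know of no earlier decision procedure for asynchronous non-interference with unbounded polynomial arithmetic.

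**Polynomial Programs.** Deciding program properties through Hilbert's basis theorem is an established method [4, 23, 28]. Lemma 2, the complexity analysis by chains of ideals, and the encoding behind Theorem 10 come from that work. It concerns values at given program points or at the end of a finite computation. Our contribution is the comparison of infinite streams under data-dependent stuttering, in Lemmas 5–8. The algorithm does not compute the strongest polynomial invariant, which is impossible for this model [19]. Our clock is one of the time-warping invariants of a time series studied in [11].

**Transducers.** For finite data, NI and bounded leakage correspond to functionality and $k$-valuedness of transducers [10, 14]. Theorem 13 is in the spirit of the classical analysis of delays [3]. Multitape automata model several independently timed input streams. Equivalence of deterministic multitape automata is decidable on finite words [17, 30], but undecidable under Büchi acceptance [20]. This is one reason why the premise of a HyperSE formula refers to a single joint schedule.

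## 9 Conclusion

We have shown that universal, positive specifications built from stutter equivalences are decidable, and Ackermann-complete, for polynomial programs without integer guards. This gives exact procedures for asynchronous non-interference, bounded leakage and program equivalence with one low input stream.

Our algorithm establishes decidability and has not been implemented. We leave open the complexity for affine programs. We also leave open whether non-interference is decidable for polynomial programs that read several independently timed low streams, when every input is accepted and no fairness assumption is made.

## A Additional Material for Sec. 3 – HyperSE

**Proof of Proposition 3.** Form the product of the $n$ copies and $\psi$, with shared low inputs and separate high inputs. A paused copy performs the identity update. Require that $\psi$ accepts and that each copy infinitely often takes an edge into $F$. The usual counter construction turns this into one Büchi condition. The fair runs of the product project exactly onto the joint executions accepted by $\psi$.

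To remove inputs, replace each edge by a gadget with one fresh location. Entering it sets scratch variables to zero. Its self-loops increment or decrement individual scratch variables. Leaving it performs the original update with the scratch variables as inputs. The fresh location is not accepting, so fair runs always leave it. The gadgets realize exactly the integer inputs and only add repetitions to the observations.

Delete all locations at which no fair path starts. If this deletes the initial location, the formula holds. Otherwise, put $\varphi$ into conjunctive normal form and check each clause separately. ∎

**Proof of Proposition 4.** Polynomials commute with reduction modulo $2^w$, and the control flow does not depend on values. The joint executions modulo $2^w$ are therefore the images of those over $\mathbb Z$. Applying a function to all entries preserves $\approx$. Since $\varphi$ is positive, truth over $\mathbb Z$ implies truth modulo $2^w$.

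Conversely, take a violating execution over $\mathbb Z$ and an atom that is false on it. Its two reductions differ within their first $r$ positions for some $r$, possibly because one of them has ended. For all large $w$, reduction modulo $2^w$ is injective on the values at these positions, and the atom remains false. A sufficiently large $w$ works for all false atoms at once. ∎

## B Additional Material for Sec. 5 – HyperSE Model Checking

### B.1 Comparing Two Streams

**Proof of Lemma 5.** Apply Lemma 2 to $T=\{c\mid o(c)=o(g(c))\}$ and $Z=\emptyset$, and likewise for $o'$. This gives $N\ge1$ such that every non-constant stream of $o$ or $o'$, from any configuration, changes within $N$ steps.

Let $W_0=\{(c,c')\mid o(c)=o'(c')\}$. Let $W_{r+1}$ contain $(c,c')$ iff there are $1\le m,n\le N$ with

$$\sigma_o(c)[0,m]\approx\sigma_{o'}(c')[0,n]\quad\text{and}\quad(g^m(c),g^n(c'))\in W_r .$$

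These sets are closed and computable. We have $W_1\subseteq W_0$, so the chain descends by monotonicity. Compute $R$ with $W_{R+1}=W_R$.

If $(c,c')\in W_R$, we can apply the definition indefinitely. This cuts the two streams into pairwise equivalent blocks, each containing at least one step. Hence the streams are equivalent.

Conversely, a pair with equivalent streams lies in every $W_r$, by induction on $r$. If both streams are constant, take $m=n=1$. Otherwise, both change within $N$ steps, and we advance each to its first change. In either case the traversed blocks are equivalent, and so are the remaining streams. Thus $W_R$ is the required set.

Advancing to first changes also shows that a pair lies in $W_r$ whenever the reductions share $r+1$ initial entries. For inequivalent streams, $w$ therefore has at most $R$ entries. Each stream reaches the last of them within $L=RN$ steps. ∎

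### B.2 Bounding the Cycle

**Proof of Lemma 6.** Let $\rho$ be a fair run that violates all $k$ equivalences. Let $I$ be the set of indices for which one reduction is a finite proper prefix of the other. For $i\in I$, let $r_i\in\{o_i^1,o_i^2\}$ be the observable with the shorter reduction. Let $a_i$ be its last entry, and let $b_i\ne a_i$ be the next entry of the longer reduction.

Choose a finite prefix $u$ of $\rho$ so long that:

- for each $i\notin I$, the two reductions already disagree at some position;
- for each $i\in I$, the observable $r_i$ has made its last change, and the other observable has reached that next entry $b_i$.

Then an extension of $u$ violates (1) whenever, after $u$, each $r_i$ with $i\in I$ stays constant or first changes to a value other than $b_i$. We construct such an extension with a short cycle.

Store the $a_i$ and $b_i$ in new variables that no edge modifies. The constructions below then depend only on $I$ and on the choice of the $r_i$. There are finitely many such choices, so we can take the maximum of the resulting bounds.

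For $J\subseteq I$, define the closed sets

$$T_J=\{r_i=a_i\text{ for all }i\in J\},\qquad N_J=\{r_i=b_i\text{ for some }i\in J\}.$$

A *visit* is a step into $F$. Let $Z_J^h$ be the set of configurations from which no finite path lying outside $N_J$ makes at least $h$ visits. Note that $N_J\subseteq Z_J^h$. The set $Z_J^h$ is closed and computable: count visits up to $h$ in the location, and take the part of $\mathrm{Keep}(\text{count}<h,\,N_J)$ with count $0$.

**Claim.** For every $J\subseteq I$, one can compute $h_J$ and $B_J$ such that every $c\in T_J\setminus Z_J^{h_J}$ starts an infinite path with the following two properties:

1. It eventually repeats a cycle of length at most $B_J$ through $F$.
2. Each $r_i$ with $i\in J$ stays constant or first changes to a value other than $b_i$.

The claim implies the lemma. The remainder of $\rho$ is fair and lies in $T_I\setminus N_I$, so the last configuration of $u$ lies in $T_I\setminus Z_I^h$ for every $h$.

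We prove the claim by induction on $J$. For $J=\emptyset$, take $h_J=0$ and $B_J=|Q|$, since a fair path starts at every location.

For $J\ne\emptyset$, let $h$ and $B'$ be the maxima of the bounds for the proper subsets of $J$. Put $Z=Z_J^h$ and $V=\mathrm{Keep}(T_J,Z)$. Compute a bound $M$ on the number of irreducible components of $V$, and set

$$h_J=h+M+1,\qquad B_J=\max(B',M).$$

Let $c\in T_J\setminus Z_J^{h_J}$. There are two cases.

*Case 1: $c\notin V$.* Some path from $c$ lies outside $Z$ and leaves $T_J$. Let $c'$ be its first configuration outside $T_J$. Since $c'\notin N_J$, every $r_i$ that has just changed has a value other than $b_i$. Let $J'\subsetneq J$ consist of the remaining indices, so that $c'\in T_{J'}$.

Since $c'\notin Z$, some path from $c'$ makes $h\ge h_{J'}$ visits outside $N_J\supseteq N_{J'}$. Thus $c'\notin Z_{J'}^{h_{J'}}$, and the induction hypothesis provides the continuation.

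*Case 2: $c\in V$.* Take a path from $c$ outside $N_J$ with $h+M+1$ visits. Let $c=c^{(0)},\dots,c^{(n)}$ be its part up to the $(M+1)$-st visit. At least $h$ visits remain after each of these configurations, so none of them lies in $Z$.

Call a component of $V$ *live* if it is not contained in $Z$. We have

$$V=Z\cup(T_J\cap\mathrm{pre}(V)).$$

By irreducibility, each live component $Y$ is contained in $T_J\cap\mathrm{pre}(V)$. Every edge from its location therefore maps $Y$ into $V$. The preimages of the components of $V$ are closed and cover $Y$, so the edge maps $Y$ into a single component.

Choose a component $Y_0$ containing $c^{(0)}$. Inductively, choose $Y_{j+1}$ containing the image of $Y_j$ under the next edge of the path. Each $Y_j$ contains $c^{(j)}$ and is therefore live.

Consider the graph of live components, with an arc $Y\to Y'$ labelled $e$ whenever the edge $e$ maps $Y$ into $Y'$. Two of the $M+1$ visits enter the same component. That component is located in $F$ and lies on a cycle of this graph, hence on one of length at most $M$. Follow the original path to this component and then repeat the labels of that cycle. All configurations stay in live components, and hence in $T_J$. So every $r_i$ with $i\in J$ stays constant. ∎

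### B.3 Exchanging Continuations

**Proof of Lemma 7.** By Lemma 5 and Theorem 1, conditions (a) and (b) define a computable closed set.

Let $p_j$ be the reduction of $o_i^j$ along $u$. The assumption $G_i(us)$ says that

$$p_1\diamond\mathrm{red}(\sigma^1(c_s))=p_2\diamond\mathrm{red}(\sigma^2(c_s)).$$

Call this sequence $U$, and put $U_j=p_j\diamond\mathrm{red}(\sigma^j(c_t))$. We must show that $U_1=U_2$ iff (a) or (b) holds.

*First direction.* If (a) holds, then $U_1=U=U_2$. If (b) holds, let

$$v_j=p_j\diamond\mathrm{red}(\sigma^j(c_s)[0,m_j]).$$

Both $v_1$ and $v_2$ are prefixes of $U$. By (b), we have $U_j=v_j\diamond y$, where $y$ is the common reduction of the two streams $\sigma^j(g^{n_j}(c_t))$. In particular, $v_1$ and $v_2$ end with the same entry. By (clock), $U$ has no repeated entries. Hence $v_1=v_2$, and so $U_1=U_2$.

*Second direction.* Suppose $U_1=U_2$. If this sequence equals $U$, cancelling $p_j$ gives (a).

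Otherwise, let $v$ be the longest common prefix of $U$ and $U_1$. Each $p_j$ is a prefix of both sequences. Thus $v=p_j\diamond w_j$, where $w_j$ is the longest common prefix of the distinct sequences $\mathrm{red}(\sigma^j(c_s))$ and $\mathrm{red}(\sigma^j(c_t))$. Lemma 5 gives $m_j,n_j\le L$ such that $\sigma^j(c_s)[0,m_j]$ and $\sigma^j(c_t)[0,n_j]$ both reduce to $w_j$. It follows that

$$U_j=v\diamond\mathrm{red}(\sigma^j(g^{n_j}(c_t)))\qquad(j=1,2).$$

Cancelling $v$ in $U_1=U_2$ yields the remaining condition of (b). ∎

### B.4 Bounding the Stem

**Proof of Lemma 8.** No run is $(\emptyset,0)$-correct, so we take $\ell_\emptyset=0$. For $I\ne\emptyset$, let $\ell'$ be the maximum of the bounds for the proper subsets of $I$.

Consider the finitely many tuples $\bar s=(s_i)_{i\in I}$ of paths of length at most $\ell'$ from a common location. For each of them, define

$$V_\ell(\bar s)=\bigcap_{|t|\le\ell}\ \bigcup_{i\in I}X_i(s_i,t),$$

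where $t$ ranges over paths from that location. These sets are closed and computable, and they descend as $\ell$ grows. By Theorem 1, we can find $\ell_I\ge\ell'$ such that $V_{\ell_I}(\bar s)=V_{\ell_I+1}(\bar s)$ for all $\bar s$ simultaneously.

Let $u$ be $(I,\ell_I)$-correct, with last configuration $c$. We show that $u$ is $(I,\ell_I+1)$-correct.

- Suppose that, for some $i\in I$, no path $s$ of length at most $\ell'$ satisfies $G_i(us)$. Then $u$ is $(I\setminus\{i\},\ell')$-correct. By the induction hypothesis, it is correct at every depth.
- Otherwise, choose $\bar s$ with $G_i(us_i)$ for all $i\in I$. By Lemma 7, for every $\ell$, the run $u$ is $(I,\ell)$-correct iff $c\in V_\ell(\bar s)$. The assertion follows from the choice of $\ell_I$.

Consequently, every one-step extension of an $(I,\ell_I)$-correct run is again $(I,\ell_I)$-correct. By induction, so is every finite extension. In particular, every finite extension satisfies $G_i$ for some $i\in I$. ∎

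### B.5 Running Time

**Proof of the upper bound in Theorem 9.** We use the length function theorem for Dickson's lemma [13, 26] in the following coarse form. Consider a sequence $(q_j,\alpha_j)$ in $\{1,\dots,M\}\times\mathbb N^D$ in which no $j<j'$ satisfy both $q_j=q_{j'}$ and $\alpha_j\le\alpha_{j'}$. If $\lVert\alpha_j\rVert_\infty\le F_a(s+j)$ and $s\ge M+D$, then the sequence has length at most $F_{a+D+\kappa}(s)$, for an absolute constant $\kappa$.

Let $D$ bound the number of variables in all closed sets used by the algorithm. It is polynomial in the input size. Indeed, after Proposition 3 we only add the clocks and the variables $a_i,b_i$, and we double the variables in Lemma 5. The fresh cycles and chains add only locations.

Every unbounded search looks for two equal consecutive members of a descending chain of $M$-tuples of closed subsets of $\mathbb C^D$. Suppose that member $j$ is computable in time $F_a(s+j)$, with exponents written in unary. In each coordinate, take the ideal generated by all defining polynomials seen so far.

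At a strict descent, some new defining polynomial lies outside the previous ideal of its coordinate. Reduce it modulo a Gröbner basis of that ideal for a degree-compatible order. The remainder is non-zero, belongs to the new ideal, and has no greater degree. Its leading monomial is not divisible by any leading monomial chosen earlier in that coordinate. These monomials form a sequence as above. Thus one search raises the index of the time bound from $a$ to $a+D+O(1)$.

Searches are nested at most twice, namely when Lemma 8 invokes Lemma 5 through Lemma 7. All other operations take elementary time in the size of their arguments. The number of clauses and of stages in the inductions over subsets is at most exponential, and $r$ successive computations bounded by $F_a$ are bounded by $F_{a+O(1)}(s+r)$. For an input of size $n$, the total time is therefore at most $F_{2D+O(1)}(2^{\mathrm{poly}(n)})$. ∎

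## C Additional Proofs for Sec. 6 – Lower Bounds

A *reset machine* has a finite control and counters that start at zero. Each transition increments a counter, resets it to zero, or decrements it. A decrement is possible only if the counter is positive. Reachability of a control state is ACKERMANN-hard [27].

Following [4], we simulate such a machine without guards. Add a variable $v$ with initial value $1$, and translate a decrement of $x$ into $(v,x)\leftarrow(v\cdot x,\ x-1)$. Increments and resets are translated directly. Then $v\ne0$ after a control path iff that path is executable in the machine.

**Proof of Theorem 10.** Add an output $o$ with initial value $0$. Make all locations accepting and give each an idle self-loop. At the target location, add a self-loop that performs $o\leftarrow v$. Some fair run has constant output $0$. Another observation exists iff the target can be reached with $v\ne0$. Hence *OD* holds iff the target is unreachable. Since ACKERMANN is closed under complement, this proves hardness. ∎

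**Proof of Theorem 11.** For the first problem, start with $o=0$, perform $o\leftarrow P(z)$ once, and idle. The formula holds iff $P$ has no integer zero, which is undecidable [21].

For the second problem, we reduce from the question whether a two-counter machine halts with both counters empty [22]. Replace each transition that asserts that a counter is zero by a reset of that counter, and simulate the resulting reset machine as above. Each transition is a low read tagged with its name. All locations are accepting.

An initial secret choice selects one of two modes. The output is a pair $(n,y)$, initially $(0,0)$.

- In mode 1, every simulated increment increases $n$. At the halting state, the program performs $y\leftarrow v$ and then idles.
- In mode 2, every simulated decrement increases $n$. At the halting state, the program increases $n$ once more and then idles.

Two runs that satisfy *sameLow* simulate the same control path. If their modes agree, so do their observations. If the path never halts, both reductions are prefixes of $(0,0),(1,0),(2,0),\dots$

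It remains to consider different modes on a halting path with $A$ increments and $C$ decrements. The reduction in mode 1 is $(0,0),\dots,(A,0)$, followed by $(A,v)$ if $v\ne0$. The reduction in mode 2 is $(0,0),\dots,(C+1,0)$.

If $v=0$, these are prefix-comparable. If $v\ne0$, the path is executable in the reset machine. Then $A-C$ is the sum of the final counter values and of all values erased by resets, so $C\le A$. The reductions are incomparable exactly when $C=A$. This holds iff every reset was applied to an empty counter and both counters end empty.

The property therefore fails iff the original machine halts with empty counters. ∎

## D Additional Material for Sec. 7 – HyperSE vs. Scheduling Strategies

**Proof of Theorem 13.** Remove inputs and useless locations as in Proposition 3, and add the default edges of Section 5.2. This preserves offsets and reduced observations, and all settled runs satisfy $o^1\approx o^2$.

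Consider the deterministic system with one fresh chain for each single edge $e$. Let $L$ be a bound from Lemma 5 for the pairs $(o^1,o^1)$ and $(o^2,o^2)$ in this system. Let $T$ be the set of configurations $c$ such that $\sigma_{o^1}(c)\approx\sigma_{o^1}(c_e)$ for every edge $e$ from $c$. This set is closed and computable by Lemma 5. Let $n$ be the bound from Lemma 2 for $\mathrm{Keep}(T,\emptyset)$, and put $K=L+n$.

Let $u$ be a finite run ending in $c$. Suppose first that $c\in\mathrm{Keep}(T,\emptyset)$. By induction on $|t|$, all runs $\langle ut\rangle$ have the same reduction $U$ of $o^1$. The reduction on any finite extension of $u$ is then a prefix of $U$, and so is the reduction on any fair extension.

Otherwise, there are a path $t$ with $|t|\le n$ and an edge $e$ such that $\langle ut\rangle$ and $\langle ute\rangle$ have distinct reductions $U$ and $U'$. Each of these is the reduction of both observables. Let $v$ be their longest common prefix, and let $p_j$ be the reduction of $o^j$ along $ut$. As in the proof of Lemma 7, we have $v=p_j\diamond w_j$, where $w_j$ is produced within $L$ steps. Hence

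$$|p_j|\le|v|\le|p_j|+L\qquad(j=1,2),$$

so the offset of $ut$ is at most $L$. One step changes the offset by at most one. The offset of $u$ is therefore at most $K$. ∎
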